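# Multilevel reverse Stackelberg differential games: exact existence conditions for causal strategies of finite gain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite-horizon differential games, deterministic or stochastic, with one leader, any number of levels, and finitely many Nash players on each lower level. Controls are unconstrained. Each player has the information of the lower levels and observes their controls. The followers' costs may be nonconvex, but are differentiable at the leader's target and satisfy a Legendre-type condition. We prove that continuous causal affine strategies can enforce the target if and only if, for each follower, one conditional tail Gramian of the cost gradients is dominated by a multiple of another in the semidefinite order. Nonlinear causal strategies of finite gain can enforce it if and only if the domination holds in the copositive order. For strictly convex costs we find the least gains of affine responses. For linear-quadratic games with full information, nondegenerate additive noise and generic cross weights, the team optimum is enforceable with finite gain exactly when the leader has at least as many controls as there are states.

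## 1. Introduction

In a reverse Stackelberg game, a player announces how its decision will depend on the decisions made below it. With several levels, each intermediate player receives such announcements and makes one of its own. The basic question is whether the leader can start a chain of announcements that makes its preferred outcome optimal for everyone else.

For two levels, Zheng and Başar [2] and Groot, De Schutter and Hellendoorn [3] construct affine strategies inside a hyperplane supporting the follower's sublevel set. Worku, Tsegaw and Kassa [1] obtain sufficient conditions of this kind for static multilevel games. Their open directions include differential games, where strategies must be causal, as well as several Nash players per level and nonlinear strategies.

Causal incentive strategies were constructed by Zheng, Başar and Cruz [4] and by Ehtamo and Hämäläinen [5]. Başar treated multilevel dynamic and stochastic problems [6,7]. Three-level differential games were studied by Ishida and Shimemura [8] and, with noise and several players per level, by Xiang and Shi [9]. These works give sufficient conditions, mostly for convex or linear-quadratic costs and for strategies of a prescribed form. We know of no earlier necessary and sufficient condition for causal strategies in general multilevel games.

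Theorem 3.6 gives two such conditions, for unconstrained controls and nested information, under Assumption 1 below. Fix a follower $i$. Form a weighted sum of its cost and the costs of the followers above it. Require that, on every remaining time interval and given the information of $i$, this sum is at most a fixed constant times as sensitive to the control of $i$ as to the controls of its superiors. Then:

- optimal affine strategies exist exactly when this holds for every follower and all real weights;
- optimal strategies of finite gain exist exactly when it holds for every follower and all nonnegative weights.

Only first derivatives enter these conditions, although optimality is global and the sublevel sets need not have supporting hyperplanes.

The proof rests on two interpolation results for causal maps. The first solves a system of equations with the least possible norm. Its deterministic case follows from the nest algebra theorem of Katsoulis, Moore and Trent [12], and the case of one equation goes back to Lance [10] and Hopenwasser [11]. We prove it for several equations and general filtrations. The second solves a system of inequalities and appears to be new even in the deterministic case.

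Section 2 formulates the game and Section 3 proves the existence theorem. Section 4 gives formulas, least gains and an example. Section 5 treats nonlinear and linear-quadratic state equations, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

There are finitely many players. Player $i$ has level $\ell(i)\in\{1,\dots,n\}$. Player 1, the leader, is alone on level 1, and the others are followers. The horizon $T$ is finite.

On a complete probability space, player $i$ has a filtration $\mathbb F^i=(\mathcal F^i_t)$ satisfying the usual conditions. Information is nested: $\mathcal F^i_t\subseteq\mathcal F^j_t$ whenever $\ell(j)<\ell(i)$. Trivial filtrations give a deterministic game.

The control space $\mathcal U_i$ consists of the $\mathbb F^i$-progressive $\mathbb R^{m_i}$-valued processes with $\|u^i\|^2=\mathbb E\int_0^T|u^i|^2dt<\infty$. Player $i$ minimizes a real functional $J_i$ on the Hilbert space $\mathcal U=\prod_i\mathcal U_i$. Partial products are regarded as subspaces of $\mathcal U$.

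Fix a target $u^d\in\mathcal U$. The main case is the team optimum, a minimizer of $J_1$. We work with deviations $h=u-u^d$.

A map $\gamma$ between spaces of processes is *causal* if, for all $t,v,v'$, almost surely

$$v=v'\text{ a.e. on }[0,t]\quad\Longrightarrow\quad\gamma(v)=\gamma(v')\text{ a.e. on }[0,t].$$

Sums and compositions preserve causality. So do limits of linear maps in the weak operator topology, in which closed norm balls are compact.

A *strategy* $\gamma^j$ is a causal map from the deviations of the levels below $j$ to $\mathcal U_j$, with $\gamma^j(0)=0$. We write its value as $\gamma^j(h)$. On the bottom level it is the constant $0$. A strategy is *affine* if it is bounded and linear in the deviations. It has *finite gain* if $\|\gamma^j(v)\|=O(\|v\|)$ as $v\to0$.

When the superiors and peers of follower $i$ keep to their strategies, the possible deviations form the set

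$$L_i=\{h:\ h^j=\gamma^j(h)\text{ for all }j\ne i\text{ with }\ell(j)\le\ell(i)\}.$$

A profile of strategies is *optimal*, or *enforces* $u^d$, if

$$J_i(u^d+h)>J_i(u^d)\qquad\text{for every follower }i\text{ and every }h\in L_i\setminus\{0\}.\tag{1}$$

With one player per level this is the requirement of [1], with causality added. In general it says that no follower can gain by changing its own strategy, however the lower levels react. Uniqueness of the Nash equilibrium among peers is not part of the definition.

Put $Vh(t)=\int_0^th(s)\,ds$.

**Assumption 1.** Each follower's cost $J_i$ is Fréchet differentiable at $u^d$, with gradient $g_i=(g_i^j)_j\in\mathcal U$. There is $\kappa>0$ such that $J_i(u^d+h)>J_i(u^d)$ whenever

$$h\ne0,\qquad\langle g_i,h\rangle\ge0,\qquad\|Vh\|\le\kappa\|h\|.$$

Since $\|V\|\le T$, the case $\kappa=T$ is a supporting hyperplane hypothesis of the kind used in [1]. It holds for strictly convex costs. For small $\kappa$ the assumption concerns only rapidly oscillating deviations. Proposition 5.1 derives it from positive definite control weights, without convexity in the state.

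For a follower $i$, define

$$\mathcal S_i=\{j:\ell(j)<\ell(i)\},\qquad\mathcal C_i=(\mathcal S_i\setminus\{1\})\cup\{i\},\qquad r_i=|\mathcal C_i|=|\mathcal S_i|.$$

Let $A_i(t)$ and $B_i(t)$ be matrices with rows indexed by $j\in\mathcal C_i$. Row $j$ of $A_i$ lists the components $g_j^k$ with $k\in\mathcal S_i$, and row $j$ of $B_i$ is $(g_j^i)^\top$.

When $i$ is fixed, $\mathbb E_t$ denotes conditional expectation given $\mathcal F_t^i$, and we always take progressive versions. The *tail Gramian* of a square-integrable matrix process $X$ is

$$\Gamma_X(t)=\mathbb E_t\int_t^TX(s)X(s)^\top ds.$$

It equals a martingale minus $\int_0^t\mathbb E_s[X(s)X(s)^\top]ds$, so we take it right-continuous with left limits. Our conditions ask for a constant $c_i$ such that

$$\lambda^\top\Gamma_{B_i}(t)\lambda\le c_i^2\,\lambda^\top\Gamma_{A_i}(t)\lambda\qquad\text{a.s., for all }t\in[0,T].\tag{2}$$

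The *semidefinite condition* is (2) for all $\lambda\in\mathbb R^{r_i}$. The *copositive condition* is (2) for all $\lambda\ge0$. Vector inequalities are componentwise. By right continuity, the null set in (2) can be chosen independently of $t$ and $\lambda$.

## 3. Existence of Optimal Causal Strategies

### 3.1. Responses and necessary conditions

Suppose follower $i$ deviates by $v$, and no other player on its level or below deviates. The strategies then determine the deviations $K_i(v)$ of its superiors. We call $K_i$ the *response* to $i$, and write $\Phi_i(v)=(K_i(v),v,0)$ for the whole deviation. It belongs to $L_j$ for every $j\in\mathcal C_i$, and

$$\big(\langle g_j,\Phi_i(v)\rangle\big)_{j\in\mathcal C_i}=\mathcal A_iK_i(v)+\mathcal B_iv,\tag{3}$$

where $\mathcal A_iu=\mathbb E\int_0^TA_iu\,dt$ and $\mathcal B_iv=\mathbb E\int_0^TB_iv\,dt$.

The responses to different followers can be chosen independently.

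**Lemma 3.1.** For each follower $i$, let $K_i:\mathcal U_i\to\prod_{j\in\mathcal S_i}\mathcal U_j$ be causal and Lipschitz, with $K_i(0)=0$. There is a Lipschitz profile with these responses, which is affine if all $K_i$ are linear. If (3) is nonnegative for all $i$ and $v$, then this profile satisfies $\langle g_j,h\rangle\ge0$ for every follower $j$ and every $h\in L_j$.

*Proof.* Given $h$, define from the bottom level upwards

$$\gamma^j(h)=\sum_{\ell(i)>\ell(j)}K_i(w^i)^j,\qquad w^j=h^j-\gamma^j(h).\tag{4}$$

Each $\gamma^j$ depends only on lower levels and has the stated regularity. Player $j$ keeps to its strategy exactly when $w^j=0$, and

$$h=w^1+\sum_{i\ne1}\Phi_i(w^i).$$

Hence the responses are the $K_i$. If $h\in L_j$, only terms with $i=j$ or $\ell(i)>\ell(j)$ remain. Each of these has $j\in\mathcal C_i$, so (3) gives $\langle g_j,h\rangle\ge0$. ∎

Through Subsection 3.3 we fix a follower and drop its index.

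**Lemma 3.2.** Let the followers' costs be Fréchet differentiable at $u^d$. If an optimal profile has finite gain, the copositive condition holds. If it is affine, then $\mathcal AK+\mathcal B=0$, and the semidefinite condition holds with $c=\|K\|$.

*Proof.* The response is causal and satisfies $\|K(v)\|\le c\|v\|$ near $0$, for some $c$. By (1), (3) and differentiability,

$$\mathcal AK(sv)+s\mathcal Bv\ge-o(s)\qquad(s\downarrow0).\tag{5}$$

For linear $K$, applying this to $\pm v$ gives $\mathcal AK+\mathcal B=0$.

Let $O\in\mathcal F_t$, $Z=O\times[t,T]$ and $v=-1_ZB^\top\lambda$. Causality at times $t$ and $T$ shows that $K(sv)$ vanishes outside $Z$. For $\lambda\ge0$, multiplying (5) by $\lambda^\top$ gives

$$s\|v\|^2\le\langle A^\top\lambda,K(sv)\rangle+o(s)\le cs\|v\|\,\|1_ZA^\top\lambda\|+o(s).$$

In the linear case this holds for every real $\lambda$. Thus $\|1_ZB^\top\lambda\|\le c\|1_ZA^\top\lambda\|$. Since $O$ is arbitrary, (2) follows. ∎

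### 3.2. Linear responses

The next proof completes a square, as in $H^\infty$ control [13]. It uses only that $A$ and $B$ are square integrable, that $B$ is $\mathbb F$-progressive, and that each column of $A$ is progressive for the filtration of its output coordinate, which contains $\mathbb F$.

**Proposition 3.3.** If $\Gamma_B\preceq c^2\Gamma_A$, there is a causal linear $K$ with $\|K\|\le c$ and $\mathcal AK+\mathcal B=0$.

*Proof.* If $c=0$, then $B=0$ and we take $K=0$. Otherwise put

$$P=c^2\Gamma_A-\Gamma_B\succeq0,\qquad P_\varepsilon=P+\varepsilon I,\qquad\Delta(t)=\mathbb E_t[A(t)A(t)^\top].$$

Then $dP=(BB^\top-c^2\Delta)dt+dM$ for a martingale $M$. For $\varepsilon>0$, define

$$\dot\lambda=P_\varepsilon^{-1}B(v-B^\top\lambda),\qquad\lambda(0)=0,\qquad K_\varepsilon v=-c^2A^\top\lambda.\tag{6}$$

This linear equation has integrable coefficients on almost every path. Its solution is adapted and depends linearly and causally on $v$. The product rule gives

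$$d(P_\varepsilon\lambda)=(Bv-c^2\Delta\lambda)\,dt+(dM)\lambda,$$

$$d(\lambda^\top P_\varepsilon\lambda)=\big(|v|^2-|v-B^\top\lambda|^2-c^2\lambda^\top\Delta\lambda\big)\,dt+\lambda^\top(dM)\lambda.$$

Stop at $\tau_k=\inf\{t:\int_0^t|\dot\lambda|\ge k\}\wedge(1-1/k)T$. The integrands against $M$ then have uniformly bounded variation, so integration by parts shows that these integrals have mean zero. Therefore

$$\mathbb E[\lambda^\top P_\varepsilon\lambda](\tau_k)+c^{-2}\,\mathbb E\int_0^{\tau_k}|K_\varepsilon v|^2dt\le\|v\|^2.$$

By the first identity and the Cauchy–Schwarz inequality,

$$\Big|\mathbb E\int_0^{\tau_k}(AK_\varepsilon v+Bv)\,dt\Big|=\big|\mathbb E[P_\varepsilon\lambda](\tau_k)\big|\le\big(\mathbb E\operatorname{tr}P_\varepsilon(\tau_k)\big)^{1/2}\|v\|.$$

Now $\tau_k\uparrow T$, and

$$\mathbb E\operatorname{tr}P(\tau_k)=\mathbb E\int_{\tau_k}^T\operatorname{tr}(c^2\Delta-BB^\top)\,dt\to0.$$

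Hence $\|K_\varepsilon\|\le c$ and $\|\mathcal AK_\varepsilon+\mathcal B\|\le\sqrt{r\varepsilon}$. Any weak operator cluster point as $\varepsilon\downarrow0$ has the required properties. ∎

### 3.3. Nonlinear responses

Under the copositive condition, $P$ may be indefinite and the preceding argument fails. We offset part of the effect of a deviation linearly, and cover the remainder by fines that benefit no follower in $\mathcal C_i$ to first order. Write $|v|$ for the scalar process $t\mapsto|v(t)|$.

**Proposition 3.4.** If the copositive condition holds, there are bounded causal linear maps $K^0$ and $N$ such that $K(v)=K^0v+N|v|$ satisfies $\mathcal AK(v)+\mathcal Bv\ge0$ for all $v$.

*Proof.* Number the rows $1,\dots,r$, and set

$$Y_j(t)=\inf\{\mu^\top\Gamma_A(t)\mu:\ \mu\ge0,\ \mu_j=1\}.$$

The infimum can be taken over rational $\mu$. Each $\mu^\top\Gamma_A\mu$ is a nonnegative supermartingale. Hence $Y_j$ is a nonnegative progressive supermartingale, with $Y_j(T)=0$.

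*Step 1: a semidefinite inequality.* We claim that, with $\bar c=c\sqrt{1+4r}$,

$$\Gamma_B\preceq\bar c^2\big(\Gamma_A+\operatorname{diag}(Y_1,\dots,Y_r)\big).\tag{7}$$

Fix a time and a sample point. Let $|\cdot|_A$ and $|\cdot|_B$ be the seminorms defined by the two Gramians. Given $\lambda\in\mathbb R^r$ and vectors $\mu^j\ge0$ with $\mu^j_j=1$, put $\mu=\sum_j|\lambda_j|\mu^j$. Both $\mu$ and $\lambda+\mu$ are nonnegative, so

$$|\lambda|_B\le|\lambda+\mu|_B+|\mu|_B\le c\Big(|\lambda|_A+2\sum_j|\lambda_j|\,|\mu^j|_A\Big).$$

Taking infima over the $\mu^j$ and applying Cauchy–Schwarz proves (7).

*Step 2: splitting the effect of a deviation.* We find a bounded causal linear $K^0$ and $b_1,\dots,b_r\in\mathcal U_i$ such that

$$\mathcal AK^0v+\mathcal Bv=-(\langle b_j,v\rangle)_j,\qquad\mathbb E_t\int_t^T|b_j|^2ds\le\bar c^2Y_j(t).\tag{8}$$

Extend $B$, the Gramians and the $Y_j$ by zero after $T$. Following Meyer's approximation of potentials [14], define for $\delta>0$

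$$a_j(t)=\Big(\frac{Y_j(t)-\mathbb E_tY_j(t+\delta)}{\delta}\Big)^{1/2},\qquad B_\delta(t)=\frac1\delta\,\mathbb E_t\int_t^{t+\delta}B\,ds.$$

Then

$$\Gamma_{a_j}(t)=\frac1\delta\,\mathbb E_t\int_t^{t+\delta}Y_j\,ds\le Y_j(t).$$

Jensen's inequality and (7) give

$$\Gamma_{B_\delta}(t)\preceq\frac1\delta\,\mathbb E_t\int_t^{t+\delta}\Gamma_B\,ds\preceq\bar c^2\big(\Gamma_A(t)+\operatorname{diag}(\Gamma_{a_j}(t))\big).$$

Apply Proposition 3.3 to the matrices $[A,\operatorname{diag}(a_j)]$ and $B_\delta$. We obtain causal maps $K^{0,\delta},\dots,K^{r,\delta}$ of norm at most $\bar c$. With $b_j^\delta=(K^{j,\delta})^*a_j$, they satisfy

$$\mathcal AK^{0,\delta}v+\mathbb E\int_0^TB_\delta v\,dt=-(\langle b_j^\delta,v\rangle)_j.$$

For $Z=O\times[t,T]$ with $O\in\mathcal F_t$, causality yields

$$\|1_Zb_j^\delta\|^2=\langle1_Za_j,K^{j,\delta}(1_Zb_j^\delta)\rangle\le\bar c\,\|1_Za_j\|\,\|1_Zb_j^\delta\|.$$

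Thus $\|1_Zb_j^\delta\|^2\le\bar c^2\,\mathbb E[1_OY_j(t)]$. In particular, the $b_j^\delta$ are bounded in $\mathcal U_i$. As $\delta\downarrow0$, we have $B_\delta\to B$ in $L^2$. By weak lower semicontinuity of the norm, a joint weak cluster point of $K^{0,\delta}$ and the $b_j^\delta$ satisfies (8).

*Step 3: constructing the fines.* Fix $j$ and put $b=|b_j|$. We construct a bounded causal linear $N_j$, acting on square-integrable progressive scalar processes, such that

$$\mathcal AN_jw\ge\langle b,w\rangle e_j\qquad\text{for }w\ge0,\tag{9}$$

where $e_j$ is the $j$th unit vector.

Let $\Gamma^\varepsilon=\Gamma_A+\varepsilon I$. Let $\mu(t)$ minimize $\mu^\top\Gamma^\varepsilon(t)\mu$ subject to $\mu\ge0$ and $\mu_j=1$, and call the minimum $Y(t)$. The minimizer is unique and continuous in $\Gamma^\varepsilon(t)$, hence progressive. We have $Y\ge Y_j$ and $Y\ge\varepsilon|\mu|^2\ge\varepsilon$. The optimality conditions give

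$$\Gamma^\varepsilon\mu\ge Ye_j,\quad\text{with equality in every coordinate of }\operatorname{supp}\mu.\tag{10}$$

Define

$$\alpha=\frac{bw}{Y},\qquad\lambda(t)=\int_0^t\alpha\mu\,ds,\qquad N^\varepsilon w=A^\top\lambda.$$

Both $|\alpha|$ and $|\alpha\mu|$ are at most $b|w|/\varepsilon$. Assume first that $\int_0^Tb|w|\,dt$ is a bounded random variable.

Let $\zeta$ be any adapted, absolutely continuous process of uniformly bounded variation with $\zeta(0)=0$. Fubini's theorem and conditioning give

$$\begin{aligned}\|A^\top\zeta\|^2+\varepsilon\,\mathbb E|\zeta(T)|^2&=2\,\mathbb E\int_0^T\zeta^\top\Gamma^\varepsilon\dot\zeta\,dt,\\ \mathcal A(A^\top\zeta)+\varepsilon\,\mathbb E\zeta(T)&=\mathbb E\int_0^T\Gamma^\varepsilon\dot\zeta\,dt.\end{aligned}\tag{11}$$

We first prove a scalar estimate of Hardy type. Put $\Lambda(t)=\int_0^t|\alpha|\,ds$ and

$$X=2\,\mathbb E\int_0^T\Lambda|\alpha|Y\,dt=2\langle b\Lambda,|w|\rangle<\infty.$$

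The same use of Fubini's theorem, together with (8), gives

$$\|b\Lambda\|^2=2\,\mathbb E\int_0^T\Lambda|\alpha|\Gamma_b\,dt\le\bar c^2X.$$

Hence $X\le2\bar c\sqrt X\,\|w\|$, that is, $X\le4\bar c^2\|w\|^2$.

Next, split $\lambda$ according to the support of $\mu$:

$$\lambda=\sum_{S\ni j}\lambda^S,\qquad\lambda^S(t)=\int_0^t1_{\{\operatorname{supp}\mu=S\}}\,\alpha\mu\,ds.$$

The vector $\lambda^S$ is supported in $S$. Whenever $\operatorname{supp}\mu=S$, (10) therefore gives $(\lambda^S)^\top\Gamma^\varepsilon\mu=Y\lambda^S_j$. Also $|\lambda^S_j|\le\Lambda$. Applying (11) to each $\lambda^S$, we obtain

$$\sum_S\big(\|A^\top\lambda^S\|^2+\varepsilon\,\mathbb E|\lambda^S(T)|^2\big)\le X.$$

There are $2^{r-1}$ sets $S$, so

$$\|N^\varepsilon w\|^2+\varepsilon\,\mathbb E|\lambda(T)|^2\le2^{r+1}\bar c^2\|w\|^2.\tag{12}$$

For $w\ge0$, equations (10)–(12) give

$$\mathcal AN^\varepsilon w=\mathbb E\int_0^T\alpha\,\Gamma^\varepsilon\mu\,dt-\varepsilon\,\mathbb E\lambda(T)\ge\langle b,w\rangle e_j-O(\sqrt\varepsilon)\|w\|.\tag{13}$$

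For general $w$, set $w$ to zero once $\int_0^tb|w|$ reaches $k$. These truncations converge in $L^2$, and on almost every path they equal $w$ for large $k$. So (12) and (13) extend to $w$. A weak operator cluster point $N_j$ of $N^\varepsilon$ as $\varepsilon\downarrow0$ satisfies (9).

Finally, put $N=\sum_jN_j$. By (8) and (9), coordinate $j$ of $\mathcal AK(v)+\mathcal Bv$ is at least $\langle|b_j|,|v|\rangle-\langle b_j,v\rangle\ge0$. ∎

### 3.4. Nonconvex sublevel sets

To pass from first-order conditions to global optimality, the leader adds an oscillating term, in the spirit of vibrational control [15]. We choose this term orthogonal to every follower's gradient.

**Lemma 3.5.** Let $\delta=T/p$ for a positive integer $p$. There is a bounded causal linear $D:\mathcal U\to\mathcal U_1$ such that, for all $h$ and all followers $j$,

$$\langle g_j,Dh\rangle=0,\qquad\|VDh\|\le\delta\|Dh\|,\qquad\|Vh\|\le\|Dh\|+\delta\|h\|.$$

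*Proof.* Let $q$ be the number of players and $m=\sum_im_i$. Put $t_k=k\delta$, and divide $I_k=[t_k,t_{k+1})$ into $m+q$ equal intervals $I_{kl}$. Let $\bar g_j$ be the first coordinate of $g_j^1$. On step functions $\phi=\sum_l\phi_l1_{I_{kl}}$, impose

$$\sum_l\phi_l=0,\qquad\sum_l\phi_l\,\mathbb E\Big[\int_{I_{kl}}\bar g_j\,dt\,\Big|\,\mathcal F^1_{t_k}\Big]=0\quad(j\ne1).$$

These are $q$ linear equations in $m+q$ unknowns. The Gram–Schmidt procedure gives $\mathcal F^1_{t_k}$-measurable solutions $\phi^{k1},\dots,\phi^{km}$ that are orthogonal in $L^2(I_k)$ and have squared norm $\delta$. On $I_k$, let the first coordinate of $Dh$ be

$$\sum_{a=1}^m\phi^{ka}(t)\,(Vh)_a(t_k),$$

and let its other coordinates vanish.

Nested information makes $Vh(t_k)$ measurable for $\mathcal F^1_{t_k}$. Conditioning therefore proves the first assertion. The process $VDh$ vanishes at every $t_k$, so Cauchy–Schwarz on each $I_k$ proves the second. Finally, $\|Dh\|$ equals the norm of the step process with values $Vh(t_k)$, and that process is within $\delta\|h\|$ of $Vh$. ∎

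We can now prove the main result.

**Theorem 3.6.** Consider the game of Section 2 under Assumption 1.

(a) An optimal affine profile exists if and only if every follower satisfies the semidefinite condition.

(b) An optimal profile of finite gain exists if and only if every follower satisfies the copositive condition. In that case there is an optimal profile that is globally Lipschitz.

*Proof.* Necessity is Lemma 3.2. For sufficiency, use Proposition 3.3 or Proposition 3.4, followed by Lemma 3.1. This gives an affine or Lipschitz profile, respectively, with $\langle g_j,h\rangle\ge0$ on each $L_j$.

Let $v$ collect the deviations of all followers, and put $h_0=(\gamma^1(v),v)$. There is a constant $\rho$ with $\|h_0\|\le\rho\|v\|$. Replace the leader's strategy by

$$\tilde\gamma^1(v)=\gamma^1(v)+\delta^{-1}Dh_0,\tag{14}$$

and keep the other strategies. The new profile has the same regularity.

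Each element of a new set $L_j$ has the form $h=h_0+\delta^{-1}Dh_0$, with $h_0$ in the old set. Thus $\langle g_j,h\rangle=\langle g_j,h_0\rangle\ge0$. Since $\|v\|\le\|h\|$, we have

$$\|h_0\|\le\rho\|h\|,\qquad\|Dh_0\|\le\delta(1+\rho)\|h\|.$$

Lemma 3.5 now gives

$$\|Vh\|\le2\|Dh_0\|+\delta\|h_0\|\le\delta(2+3\rho)\|h\|.$$

For $\delta\le\kappa/(2+3\rho)$, Assumption 1 yields (1). ∎

**Remark 1.** With two levels, every $r_i$ equals 1, so the two conditions coincide. Example 1 shows that they differ with three levels.

**Remark 2.** If the followers' costs are convex and Fréchet differentiable at $u^d$, the theorem holds without Assumption 1, with $\ge$ in (1). The proof of necessity is unchanged, and step (14) is not needed.

## 4. Characterization of Optimal Affine Strategies

Suppose that every follower satisfies the semidefinite condition. Let $c_i^*$ be the least constant for which it holds.

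**Theorem 4.1.** Let Assumption 1 hold with $\kappa=T$, as it does for strictly convex differentiable costs. Optimal affine profiles correspond bijectively to families of bounded causal linear solutions of

$$\mathcal A_iK_i+\mathcal B_i=0\qquad(i\ne1).$$

Every such profile has $\|K_i\|\ge c_i^*$, and one profile attains equality for all followers simultaneously.

*Proof.* Write an affine profile as the strictly block triangular operator $Qh=(\gamma^j(h))_j$. Then $(I-Q)\Phi_i(v)=v$ for $v\in\mathcal U_i$, and $I-Q$ is the identity on $\mathcal U_1$. So the responses determine $(I-Q)^{-1}$, and hence $Q$. The bijection and the lower bound follow from Lemmas 3.1 and 3.2. Proposition 3.3 with $c=c_i^*$ gives equality. ∎

When the Gramians are nonsingular, no limit is needed in the construction.

**Proposition 4.2.** Let Assumption 1 hold. Suppose that each $\Gamma_{A_i}(t)^{-1}$ exists and is almost surely bounded on compact subsets of $[0,T)$. Choose $c_i>c_i^*$, and define

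$$\begin{aligned}\gamma^j(h)&=-\sum_{\ell(i)>\ell(j)}c_i^2\,(A_i^\top\lambda_i)^j,\\ \dot\lambda_i&=(c_i^2\Gamma_{A_i}-\Gamma_{B_i})^{-1}B_i\big(h^i-\gamma^i(h)-B_i^\top\lambda_i\big),\qquad\lambda_i(0)=0.\end{aligned}\tag{15}$$

This affine profile is optimal if $\kappa=T$. In general it is optimal after the modification (14) with small $\delta$.

*Proof.* We have $c_i^2\Gamma_{A_i}-\Gamma_{B_i}\succeq(c_i^2-c_i^{*2})\Gamma_{A_i}$. Hence (6) is solvable on $[0,T)$ with $\varepsilon=0$, and the estimates in Proposition 3.3 give $\|K_i\|\le c_i$ and $\mathcal A_iK_i+\mathcal B_i=0$. Substitute these responses in (4), and conclude as in Theorem 3.6. ∎

The filter (15) has $r_i$ states for follower $i$. It uses only integrals of past deviations, so no player needs the current value of another's control.

**Example 1.** Take a deterministic game on $[0,1]$ with three levels and one scalar control per level. Let $J_j(u)=\langle g_j,u\rangle+\frac12\|u\|^2$, where

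$$g_1=0,\qquad g_2=(1,0,0),\qquad g_3=(\sigma,\ t-\theta,\ 1),\qquad\sigma=\pm1,\quad0<\theta\le1.$$

The team optimum is $0$. Player 2 satisfies (2), since $B_2=0$. For player 3, with $\lambda=(\lambda_2,\lambda_3)$,

$$A_3^\top\lambda=\big(\lambda_2+\sigma\lambda_3,\ (t-\theta)\lambda_3\big),\qquad B_3^\top\lambda=\lambda_3.$$

If $\theta<1$, the semidefinite condition holds and (15) applies. Memory is essential here: a memoryless linear response must have $u^2=-u^3/(t-\theta)$, which is unbounded.

If $\theta=1$, the noncausal affine rules $u^1=0$ and $u^2=3(1-t)\int_0^1u^3ds$ satisfy (1). No causal affine profile does, because (2) with $\lambda=(-\sigma,1)$ would require $1-t\le c^2(1-t)^3/3$. For $\sigma=1$, the Lipschitz strategies $u^1=|u^3|$ and $u^2=0$ are optimal. For $\sigma=-1$, the offending vector is nonnegative, so no optimal profile has finite gain.

## 5. Games with a State Equation

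We consider two models with state $x\in\mathbb R^d$ and fixed initial state $x_0$. In both, each $R_i$ is a positive definite matrix acting on the full control vector.

**Model N** is deterministic:

$$\dot x=f(t,x)+G(t,x)u,\qquad J_i=\int_0^T\Big(q_i(t,x)+\tfrac12u^\top R_iu\Big)dt+\varphi_i(x(T)).$$

The data are $C^2$, the maps $f,G$ grow at most linearly in $x$, and $q_i,\varphi_i$ are bounded below.

**Model LQ** has constant coefficients and a Brownian motion $W$:

$$dx=(Fx+Gu)\,dt+\Sigma\,dW,$$

$$J_i=\tfrac12\,\mathbb E\Big[\int_0^T(x^\top Q_ix+2u^\top S_ix+u^\top R_iu)\,dt+x(T)^\top H_ix(T)\Big].$$

The symmetric matrices $Q_i$ and $H_i$ may be indefinite.

**Proposition 5.1.** Both models satisfy Assumption 1 at every target.

*Proof.* Let $x^d$ be the target trajectory and put $y=x-x^d$. Integrating the derivative of $|Vh|^2$ gives

$$\eta^2:=\mathbb E\sup_t|Vh(t)|^2\le2\|Vh\|\,\|h\|.$$

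In Model N the sublevel sets of $J_i$ are bounded. We may therefore restrict $h$ to a fixed ball, and the trajectories then stay in a compact set. We have

$$\dot y=G(t,x^d)h+O\big((1+|u|)|y|\big).$$

The map $t\mapsto G(t,x^d(t))$ is absolutely continuous. Integration by parts and Gronwall's inequality give $\sup|y|\le C\eta$.

Let $p_i$ solve $\dot p_i=-\nabla_x[q_i+p_i^\top(f+Gu^d)]$ along $x^d$, with $p_i(T)=\nabla\varphi_i(x^d(T))$. Add to the cost difference the integral of $p_i^\top$ times the difference of the state equations, and integrate by parts. The terms linear in $y$ alone cancel. With $g_i=R_iu^d+G(t,x^d)^\top p_i$, Taylor's formula leaves

$$J_i(u^d+h)-J_i(u^d)=\langle g_i,h\rangle+\tfrac12\langle h,R_ih\rangle+O(\eta^2+\eta\|h\|).\tag{16}$$

In Model LQ, $\dot y=Fy+Gh$ on every path, so $\sup|y|\le C\sup|Vh|$. Expanding the quadratic cost gives (16) for all $h$.

Equation (16) proves differentiability. If $\|Vh\|\le\kappa\|h\|$, its remainder is $O(\kappa+\sqrt\kappa)\|h\|^2$. For small $\kappa$ this is dominated by the term containing $R_i$. ∎

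In deterministic games the conditions can often be checked at the terminal time.

**Corollary 5.2.** Consider a deterministic game satisfying Assumption 1.

(a) If the gradients are continuous at $T$ and every $A_i(T)$ has full row rank, then (15) and (14) give an optimal affine profile.

(b) Suppose the gradients are real analytic on a neighbourhood of $[0,T]$. An optimal affine profile exists if and only if, for every follower $i$, every $p\ge0$ and every real $\lambda$,

$$\lambda^\top\big[A_i(T),A_i'(T),\dots,A_i^{(p)}(T)\big]=0\quad\Longrightarrow\quad\lambda^\top B_i^{(p)}(T)=0.\tag{17}$$

An optimal profile of finite gain exists if and only if the same holds for all $\lambda\ge0$.

(c) For a team optimum of Model LQ with $\Sigma=0$, part (b) applies, and it suffices to check $p<3d$.

*Proof.* (a) On some interval $[t_0,T]$ we have $B_iB_i^\top\preceq CA_iA_i^\top$. For $t\le t_0$, the matrix $\Gamma_{B_i}(t)$ is bounded and $\Gamma_{A_i}(t)\succeq\Gamma_{A_i}(t_0)\succ0$. So the semidefinite condition holds and Proposition 4.2 applies.

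(b) The functions $A_i^\top\lambda$ and $B_i^\top\lambda$ form two finite-dimensional spaces of analytic functions. Choose $\bar p$ so that each member $z$ is determined by its derivatives at $T$ up to order $\bar p$. Uniformly in $z$ and $0<s\le T$,

$$\int_{T-s}^T|z|^2dt\asymp\sum_{p\le\bar p}s^{2p+1}|z^{(p)}(T)|^2.\tag{18}$$

For small $s$, this follows by rescaling the Taylor polynomial, since the squared norm of the remainder is $O(s^2)$ times the right side. For the other values of $s$, it follows from equivalence of norms.

Suppose (17) holds. Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Apply it to the cone of real, respectively nonnegative, vectors satisfying the left side of (17). For all real, respectively nonnegative, $\lambda$ it gives

$$|\lambda^\top B_i^{(p)}(T)|\le C\sum_{l\le p}|\lambda^\top A_i^{(l)}(T)|.$$

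With (18), this proves (2). Conversely, the left side of (17) gives $\lambda^\top\Gamma_{A_i}(T-s)\lambda=O(s^{2p+3})$. Then (2) forces $\lambda^\top B_i^{(p)}(T)=0$. Now apply Theorem 3.6.

(c) Here $g_j=R_ju^d+S_jx^d+G^\top p_j$, with adjoint variables $p_j$. The equation $g_1=0$ expresses $u^d$ linearly in $(x^d,p_1)$. For each $\lambda$, both $A_i^\top\lambda$ and $B_i^\top\lambda$ are therefore outputs of a constant linear system with the $3d$ states $(x^d,p_1,\sum_j\lambda_jp_j)$. By the Cayley–Hamilton theorem we may take $\bar p=3d-1$. ∎

Given the terminal state, part (c) amounts to finitely many rank tests for affine strategies, and to finitely many linear programs for strategies of finite gain.

For a team optimum of Model N, the equation $g_1=0$ makes $u^d$ and all gradients continuous. The matrices in part (a) are then read from

$$g_j(T)=G^\top\nabla\varphi_j-R_jR_1^{-1}G^\top\nabla\varphi_1,$$

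evaluated at $(T,x^d(T))$. A rank condition at one point thus guarantees global optimality in a nonlinear, nonconvex game.

Noise changes the answer, however small it is.

**Theorem 5.3.** In Model LQ, give every player the augmented filtration of $W$. Let $S_1=0$ and $Q_1,H_1\succeq0$, and let $u^d$ be the team optimum. Fix all data except the followers' cross weights $S_i$. For Lebesgue almost every choice of these weights:

(a) if $\Sigma=0$, an optimal affine profile exists;

(b) if $m_1\ge d$, an optimal affine profile exists;

(c) if $\Sigma\Sigma^\top\succ0$ and $m_1<d$, no optimal profile has finite gain.

*Proof.* The team optimum is the regulator feedback $u^d=\Theta(t)x$, where we write $x=x^d$. The gradients are $g_j=R_ju^d+S_jx+G^\top p_j$, with

$$p_j(t)=\mathbb E_t\Big[e^{F^\top(T-t)}H_jx(T)+\int_t^Te^{F^\top(s-t)}(Q_jx+S_j^\top u^d)\,ds\Big].$$

Hence $g_j(t)=\Xi_j(t)x(t)$ for continuous deterministic matrices $\Xi_j$, and

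$$\Xi_j(T)=S_j+R_j\Theta(T)+G^\top H_j.$$

It is therefore enough to prove the claims for almost every family $(\Xi_j(T))_{j\ne1}$. Let $\hat m_i$ be the number of columns of $A_i$. Then $\hat m_i\ge m_1+r_i-1$.

(a) If $x_0=0$, all gradients vanish and (2) holds. Otherwise $x(T)\ne0$. Since $\hat m_i\ge r_i$, the matrix $A_i(T)$ has full row rank for almost every family. The gradients are deterministic, so (2) follows as in Corollary 5.2(a).

(b) The vector $A_i(T)^\top\lambda$ is a bilinear function of $\lambda$ and $x(T)$. Its vanishing at a given pair of unit vectors imposes $\hat m_i$ independent linear conditions on the family. Such pairs form a manifold of dimension $r_i+d-2<\hat m_i$. So for almost every family, the bilinear function vanishes at no such pair.

By compactness and continuity, there are $a>0$ and $t_0<T$ with

$$|A_i(t)^\top\lambda|\ge a|\lambda|\,|x(t)|\qquad(t_0\le t\le T).$$

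Also $|B_i(t)^\top\lambda|\le C|\lambda|\,|x(t)|$ on $[0,T]$. This proves (2) for $t\ge t_0$.

For $s\le s'$, the vector $\mathbb E_sx(s')$ is the image of $x(s)$ under a transition matrix with uniformly bounded inverse. Hence $\mathbb E_t|x(s)|^2\le C\,\mathbb E_t|x(s')|^2$ whenever $t\le s\le s'$. For $t<t_0$ it follows that

$$\mathbb E_t\int_t^T|x|^2ds\le C'\,\mathbb E_t\int_{t_0}^T|x|^2ds,$$

which proves (2) for these times too.

(c) Take a follower $i$ on level 2, so that $r_i=1$. Let $\Xi_i^1$ and $\Xi_i^i$ be the blocks of $\Xi_i$ belonging to players 1 and $i$. Since $m_1<d$, for almost every family there is $\xi$ with

$$\Xi_i^1(T)\xi=0,\qquad\Xi_i^i(T)\xi\ne0.$$

For $0<t<T$, both tail Gramians are continuous functions of $x(t)$, whose law has full support. So (2), if true, holds at $x(t)=\xi$. Dividing by $T-t$ and letting $t\uparrow T$ gives

$$|\Xi_i^i(T)\xi|^2\le c_i^2|\Xi_i^1(T)\xi|^2=0,$$

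a contradiction.

In all three cases, Proposition 5.1 and Theorem 3.6 complete the proof. ∎

## 6. Conclusion

Under nested information and Assumption 1, enforceability in an unconstrained multilevel differential game is decided by one Gramian inequality per follower. The semidefinite order governs affine strategies, and the copositive order governs all strategies of finite gain. Nonconvexity of the kind allowed by Assumption 1 may require a larger gain, but adds no further condition for existence.

The least gains for nonconvex costs and for nonlinear responses remain open. Our results do not cover control constraints, noisy observation of controls, or followers with private information. With several players on a level, they make the target an equilibrium outcome but do not exclude other equilibria.

## References

[1] S. B. Worku, B. B. Tsegaw, S. M. Kassa, Static multilevel reverse Stackelberg games: existence and computations of best strategies, arXiv:2212.04101 (2022).

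[2] Y.-P. Zheng, T. Başar, Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach, *Int. J. Control* 35 (1982).

[3] N. Groot, B. De Schutter, H. Hellendoorn, Optimal affine leader functions in reverse Stackelberg games, *J. Optim. Theory Appl.* 168 (2016).

[4] Y.-P. Zheng, T. Başar, J. B. Cruz, Stackelberg strategies and incentives in multiperson deterministic decision problems, *IEEE Trans. Syst. Man Cybern.* 14 (1984).

[5] H. Ehtamo, R. P. Hämäläinen, Incentive strategies and equilibria for dynamic games with delayed information, *J. Optim. Theory Appl.* 63 (1989).

[6] T. Başar, Equilibrium strategies in dynamic games with multi-levels of hierarchy, *Automatica* 17 (1981).

[7] T. Başar, Stochastic multicriteria decision problems with multilevels of hierarchy, *IEEE Trans. Automat. Control* 26 (1981).

[8] T. Ishida, E. Shimemura, Three-level incentive strategies in differential games, *Int. J. Control* 38 (1983).

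[9] N. Xiang, J. Shi, Three-level multi-leader-follower incentive Stackelberg differential game with $H_\infty$ constraint, arXiv:2412.09004 (2024).

[10] E. C. Lance, Some properties of nest algebras, *Proc. London Math. Soc.* 19 (1969).

[11] A. Hopenwasser, The equation $Tx=y$ in a reflexive operator algebra, *Indiana Univ. Math. J.* 29 (1980).

[12] E. G. Katsoulis, R. L. Moore, T. T. Trent, Interpolation in nest algebras and applications to operator corona theorems, *J. Operator Theory* 29 (1993).

[13] T. Başar, P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser (1995).

[14] P.-A. Meyer, *Probability and Potentials*, Blaisdell (1966).

[15] S. M. Meerkov, Principle of vibrational control: theory and applications, *IEEE Trans. Automat. Control* 25 (1980).

[16] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
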